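\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Price of Isolation in Mixed-Criticality Scheduling: Asymptotically Tight Bounds for Implicit-Deadline Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tolerance limit lets a mixed-criticality component absorb a given number of overrunning tasks before any low-criticality task outside it is dropped. The known tests for this mechanism are only sufficient, so they do not reveal how much processor capacity the isolation really needs. We determine that capacity asymptotically, over all online schedulers, for dual-criticality implicit-deadline sporadic tasks on one processor. First, when the high-criticality tasks form one component of their own, we give a closed-form utilization test that is the best possible in the limit where each task's overrun is small. Second, when no component mixes criticalities, the optimal speedup factor tends to exactly $27/25$ as the tolerance limits grow, with no assumption on task sizes. The classical value, for limit zero, is $4/3$. Third, when components may mix criticalities and each task's overrun is a vanishing fraction of its component's high-criticality utilization, the optimal speedup factor tends to exactly $9/8$. One fluid, deadline-driven scheduler attains all three bounds. It uses additive two-number interfaces, so both speedup factors hold for any number of components and any depth of hierarchy.
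\end{abstract}

\section{Introduction}
\label{sec:intro}

Embedded platforms now routinely host functions of different importance on one processor. Vestal's mixed-criticality model~\cite{Ves07} supports this by giving each high-criticality ($HC$) task an optimistic and a pessimistic Worst-Case Execution Time (WCET). In the classical form of the model, the first overrun of an optimistic WCET allows all low-criticality ($LC$) work to be dropped. For implicit-deadline tasks the cost of this guarantee is known. Earliest Deadline First with Virtual Deadlines (EDF-VD) needs at most $4/3$ times the speed of a clairvoyant scheduler, and no online algorithm has a smaller factor~\cite{BBA12}.

Gu, Easwaran, Phan and Shin~\cite{GEPS15} argued that a single overrun is too weak a reason to drop everything. They grouped tasks into components and gave each component a \emph{tolerance limit} $TL$. The rest of the system must be unaffected until more than $TL$ tasks of a component have overrun. Their flat schedulability test is exponential in the number of $HC$ components, and their hierarchical test accepts fewer systems in their experiments. Under both tests, acceptance falls as the limit rises. A sufficient test cannot tell whether this loss comes from the analysis, from the scheduler, or from the guarantee itself.

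Part of the loss is clearly unavoidable, since even a clairvoyant scheduler needs capacity for the tolerated overruns. An online scheduler pays a further price. Until it has seen $TL+1$ overruns, it must keep serving $LC$ work that a clairvoyant scheduler would have skipped. This paper determines that price.

\textbf{Contributions.} We consider two criticality levels, implicit deadlines, and one processor with no preemption costs.
\begin{enumerate}
\item \emph{An asymptotically exact utilization test} (Theorem~\ref{thm:flat}). Let the $HC$ tasks form one component of their own, with optimistic utilization $X$ and pessimistic utilization $X+V$. Let $R$ be the utilization of the tolerated overruns and $U$ that of the $LC$ tasks. The test is
\[
U+X+R\le 1,\qquad X+V+\Theta\, U\le 1,
\]
with $\Theta$ given in closed form. EDF-VD uses the factor $X/(1-U)$ in place of $\Theta$. If $1/R\ge 1/V+1/(1-U)$, then $\Theta$ is exactly this factor times the tolerated fraction $R/V$. As the overrun of each task becomes small, the test becomes sufficient, and no test based on these four utilizations can accept more.
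\item \emph{Speedup factor $27/25$} (Theorem~\ref{thm:speedup}). If no component mixes criticalities and every $HC$ component has $TL\ge k$, the optimal speedup factor lies between $27/25$ and $27/25+O(k^{-1/3})$.
\item \emph{Speedup factor $9/8$} (Theorem~\ref{thm:speedup}). Let components mix criticalities, and let no task's overrun exceed a fraction $\gamma$ of its component's pessimistic $HC$ utilization. Then the optimal factor lies between $9/8$ and $9/8+O(\gamma^{1/3})$.
\end{enumerate}
The lower bounds hold for every online scheduler. The upper bounds are attained by a hierarchical scheduler whose interfaces are pairs of numbers that simply add. Compositionality therefore costs nothing in either limiting speedup factor.

The scheduler completes the optimistic budgets of comparable jobs one after another. Each completion helps. If the job finishes, its possible overrun is no longer a threat. If it overruns, the component moves closer to the point at which $LC$ work may be dropped. Overrun work is held back so that it delays these completions as little as possible.

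\textbf{Related Work.} Several studies let $HC$ tasks switch mode individually. MC-ADAPT~\cite{Lee17} selects the dropped tasks online and bounds the quality of this choice by a speedup factor. The flexible model of Chen et al.~\cite{Chen18} lowers $LC$ service after each overrun and has a sufficient test based on EDF-VD. Gu and Easwaran~\cite{GE16} share one budget among the $HC$ tasks. Burns et al.~\cite{Burns18} count the overruns that a fixed-priority system survives, and Baruah and Burns~\cite{BB19} study robustness and resilience more generally. Liu et al.~\cite{Liu16} derive the speedup factor of EDF-VD under degraded service. Periodic resource interfaces~\cite{SL03} were extended to mixed criticality in~\cite{GEPS15,YD20}. To our knowledge, no earlier work gives matching bounds for a positive tolerance limit.

Our scheduler borrows several ideas. Virtual deadlines come from~\cite{BBA12} and were tuned per task in~\cite{EY12,Eas13}. We stagger them as the total bandwidth server does~\cite{SB96}. Keeping work from running ahead of a fluid schedule resembles the eligibility rule of~\cite{BZ96}. Mode-dependent fluid rates are used in~\cite{Lee14}, and the truncation in Section~\ref{sec:eval} is a standard step in robust optimization~\cite{BS03}.

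\section{System Model}
\label{sec:model}

\subsection{Tasks and Components}

We use the model of~\cite{GEPS15}, restricted to implicit deadlines. Task $\tau_i$ releases jobs at nonnegative times at least $T_i$ apart. A job released at $\rho$ must execute within its \emph{window} $(\rho,\rho+T_i]$. An $LC$ task has one WCET $C_i^L$, and an $HC$ task has two, $0<C_i^L<C_i^H$. A job \emph{overruns} if it needs more than $C_i^L$. We write
\[
u_i=C_i^L/T_i,\qquad \Delta_i=(C_i^H-C_i^L)/T_i,
\]
and call $\Delta_i$ the \emph{weight} of the $HC$ task $\tau_i$ and of its jobs. The weight of a set is the sum of its weights. Also, $[x]_0=\max\{0,x\}$.

The tasks are partitioned into components. An \emph{$HC$ component} is one that contains an $HC$ task. A component $\mathbb{C}$ has an integer tolerance limit $TL\ge0$ and the following parameters.
\begin{itemize}
\item $U$ and $X$ are the sums of $u_i$ over its $LC$ tasks and over its $HC$ tasks, respectively.
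\item $V$ is its total weight, and $\lambda$ is its largest weight.
\item $R$ is the sum of its $TL$ largest weights (all of them if there are fewer), and $W=V-R$.
\end{itemize}
A system is \emph{segregated} if no component has both $LC$ and $HC$ tasks. The \emph{granularity} of a system is the largest value of $\lambda/(X+V)$ over its $HC$ components.

\subsection{Execution Model}

\textbf{Modes.} An $HC$ task passes from $LC$ mode to $HC$ mode when one of its jobs has received $C_i^L$ units without finishing. A component has its \emph{Internal Mode Switch} (IMS) when the first of its tasks does so. Its own $LC$ tasks may then be dropped. It has its \emph{External Mode Switch} (EMS) when $TL+1$ of its tasks have done so. All $LC$ tasks in the system may then be dropped. Modes may be reset only when no job is pending. Our scheduler can be restarted at such an instant, so we consider runs without resets.

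\textbf{Feasibility and Speedup.} A \emph{behavior} fixes all release times and execution times. The $LC$ tasks of $\mathbb{C}$ are \emph{protected} in a behavior if no task of $\mathbb{C}$ overruns and no component has more overrunning tasks than its limit. A scheduler is \emph{correct} if, in every behavior, it meets the deadlines of all $HC$ tasks and all protected $LC$ tasks. Our lower bounds use only this requirement. Our scheduler also meets every $LC$ deadline up to the mode switch that allows the task to be dropped, as required in~\cite{GEPS15}.

An \emph{online} scheduler knows the task parameters but learns the behavior only as it unfolds. A \emph{clairvoyant} scheduler knows the behavior in advance. A system is \emph{feasible} if it has a correct clairvoyant scheduler at unit speed. By the utilization bound for EDF~\cite{LL73}, this holds if and only if
\begin{equation}
\label{eq:feas}
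\sum_{\mathbb{C}}\bigl(X+\max\{U,R\}\bigr)\le1,\qquad \sum_{\mathbb{C}}(X+V)\le1 .
\end{equation}
The \emph{optimal speedup factor} of a class of systems is the infimum of the speeds at which every feasible system in the class has a correct online scheduler.

\textbf{Scheduling Strategy.} We allow the processor to be shared fluidly, as in~\cite{Lee14}. The Appendix shows that this does not affect speedup factors. Until they are dropped, $LC$ tasks of total utilization $U$ run under EDF on a share $U$ of the processor, and so meet their deadlines. The $HC$ tasks of a component receive a piecewise constant share, which we call their \emph{bandwidth}.

We pad each $HC$ job with idle time so that it takes exactly $C_i^L$ or exactly $C_i^H$. It then consists of a \emph{base part} of size $u_iT_i$ and, if it overruns, an \emph{overrun part} of size $\Delta_iT_i$. The overrun part becomes ready when the base part finishes. These parts are scheduled by the following rules, which we call \emph{Batched EDF}.
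\begin{enumerate}
\item \emph{Batching.} Jobs that have the same window $(\rho,\rho+T]$, and whose tasks are in $LC$ mode at $\rho$, form a \emph{batch}. Number them $1,\dots,n$ by nonincreasing $\Delta_i/u_i$. The base part of job $i$ gets the virtual deadline
\[
\rho+T\,\frac{u_1+\dots+u_i}{u_1+\dots+u_n}.
\]
For all other base parts, and for all overrun parts, the virtual deadline is the real deadline.
\item \emph{Pacing.} The overrun part of a job released at $\rho$ may receive at most $\Delta_i(t-\rho)$ units by time $t$. While at this limit, it accepts a rate of at most $\Delta_i$.
\item \emph{Dispatching.} The bandwidth is offered to the ready parts in order of virtual deadline, and each takes all it can. Base parts win ties against overrun parts. Other ties are broken in a fixed order.
\end{enumerate}
These rules do not depend on $TL$. Our error terms depend on how many batches can coexist, which we measure as follows.

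\begin{definition}
A set of $HC$ tasks has \emph{overlap} at most $N$ if, in every release pattern considered and for all $t$ and $\ell>0$, the distinct windows that contain $t$ and have length at most $\ell$ have total length at most $N\ell$.
\end{definition}

Synchronous periodic tasks with harmonic periods have overlap at most $2$. Arbitrary sporadic tasks are handled by the following lemma, which is proved in the Appendix.

\begin{lemma}
\label{lem:round}
Let $m\ge1$ be an integer and $q=1+1/m$. Any set of sporadic $HC$ tasks can be served by substitute tasks of overlap at most $m(m+1)$, in which each $u_i$ and $\Delta_i$ is multiplied by $q^2$. If the substitutes meet their deadlines, so do the originals. No substitute enters $HC$ mode before its original.
\end{lemma}

\section{Utilization Test for a Flat Scheduling Framework}
\label{sec:flat}

We analyze Batched EDF on the $HC$ tasks of one component. Section~\ref{sec:batch} bounds the progress of a batch, and Section~\ref{sec:demand} bounds the demand before a deadline miss. Section~\ref{sec:test} derives the test, and Section~\ref{sec:tight} shows that it is tight.

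For the analysis, a base part \emph{arrives} when its job is released. The overrun part of an overrunning job arrives at the constant rate $\Delta_i$ throughout the window, whether or not the scheduler has seen the overrun. By pacing, no work executes before it arrives. \emph{Level-$\pi$ work} is work whose virtual deadline is at most $\pi$. An instant is \emph{$\pi$-clear} if all level-$\pi$ work that arrived before it has been executed. Time $0$ is $\pi$-clear, and by left continuity of the backlog every interval $[0,t]$ has a last $\pi$-clear instant.

While some arrived level-$\pi$ work is unfinished, the whole bandwidth is spent on level-$\pi$ work. Indeed, an unfinished base part takes all it is offered. If arrived overrun work is unfinished, then either its part is ready and below the pacing limit, or the base part of the same job is unfinished, and that base part has no later virtual deadline.

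\subsection{Progress of a batch}
\label{sec:batch}

\begin{lemma}
\label{lem:base}
For $t_1\le\pi$, the base parts released at or after $t_1$ with virtual deadline at most $\pi$ have total size at most $X(\pi-t_1)$.
\end{lemma}
\begin{IEEEproof}
A batch with window $(\rho,d]$ contributes at most $[\min\{\pi,d\}-\rho]_0\sum_i u_i$, where the sum is over its jobs. The same holds for a single job outside any batch. So we can charge each job $u_i$ times the length of its window inside $[t_1,\pi]$. The windows of a task are disjoint.
\end{IEEEproof}

The base parts of a batch finish in the order of their numbers, at distinct instants. A batch is \emph{open at $t$} if it is released before $t$ and not all its base parts finish strictly before $t$. Its \emph{head} at $t$ is the first job whose base part does not. If no deadline is missed before $t$, then the window of every batch open at $t$ contains $t$. Hence no two such batches share a task.

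\begin{lemma}
\label{lem:open}
Suppose no deadline is missed before $t$. Let batch $c$, with window $(\rho,\rho+T]$ and weight $V_c$, be open at $t$. Let $\pi$ be the virtual deadline of the base part of its head, and let $t_1$ be the last $\pi$-clear instant in $[0,\rho]$.
\begin{itemize}
\item[(a)] $V_c(\pi-\rho)\le FT$, where $F$ is the weight of the jobs of $c$ up to and including the head.
\item[(b)] The supply in $[t_1,t]$ is at most $X(\pi-t_1)+Q$, where $Q$ is the overrun work executed in $[t_1,t]$. All this overrun work arrives in $[t_1,t]$ and has deadline at most $\pi$.
\item[(c)] No task with a job in $c$ executes overrun work before $t$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The jobs are sorted by nonincreasing $\Delta_i/u_i$. So the share of a prefix in the weight of $c$ is at least its share in $\sum u_i$.

(b) Some arrived level-$\pi$ work is unfinished throughout $(t_1,t)$. Up to $\rho$ this follows from the choice of $t_1$, and after $\rho$ the head is unfinished. So the supply is spent entirely on level-$\pi$ work arriving in $[t_1,t]$. Now apply Lemma~\ref{lem:base}.

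(c) Such a task is in $LC$ mode at $\rho$, so its earlier jobs finished without overrunning. Its later jobs are not released before $t$. The overrun part of its job in $c$ ranks behind the base part of the head, which is ready throughout $[\rho,t)$.
\end{IEEEproof}

Part (c) is the reason why tasks in $HC$ mode are kept out of batches. A task that overruns in an open batch counts toward the tolerance limit, but has not yet used any of the bandwidth reserved for overruns.

\subsection{Demand of a component}
\label{sec:demand}

Let $t_R$ be the first instant at which the tasks in $HC$ mode have weight more than $R$, with $t_R=\infty$ if there is none. Any $TL$ tasks have weight at most $R$, so $t_R$ is no earlier than the EMS.

Suppose the first deadline miss is at $t$. Let $t_0<t$ be the last $t$-clear instant in $[0,t]$, and let $\ell=t-t_0$. The \emph{demand} is the level-$t$ work arriving in $[t_0,t]$. It strictly exceeds the supply in $[t_0,t]$, and by Lemma~\ref{lem:base} it is at most $(X+V)\ell$. In all our theorems the bandwidth is at least $X+V$ from $t_R$ on, so $t_R>t_0$. Put
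\[
t^*=\min\{t_R,t\},\qquad A=t^*-t_0,\qquad B=t-t^* .
\]
Let $t_I\le t^*$ be any instant before which no task is in $HC$ mode. For a batch $c$ with window $(\rho_c,\rho_c+T_c]$ and $\rho_c<t^*$, we use the following notation.
\begin{itemize}
\item $a_c=[t_I-\rho_c]_0$, $g_c=\min\{t^*-\rho_c,T_c\}$ and $f_c=T_c-g_c$.
\item Among its jobs whose base parts finish before $t^*$, $h_c$ is the weight of those that overrun, and $o_c$ is the weight of those that do not.
\item $w_c$ is the weight of its other jobs, so $V_c=h_c+o_c+w_c$.
\end{itemize}
Let $\mathcal{B}$ be the set of batches that have their window inside $[t_0,t]$ and are open at $t_I$ or at $t^*$.

\begin{lemma}
\label{lem:demand}
With $z_c=h_ca_c+w_cg_c-o_cf_c$, the demand is at most
\[
X\ell+R\bigl(t^*-\max\{t_0,t_I\}\bigr)+VB+\sum_{c\in\mathcal{B}}z_c .
\]
\end{lemma}
\begin{IEEEproof}
Base parts contribute at most $X\ell$. At time $t'\in(t_0,t)$, overrun work arrives at a rate equal to the weight of the overrunning jobs whose windows contain $t'$ and end by $t$. Since $t_0$ is $t$-clear, a batch with deadline at most $t$ that is open after $t_0$ has its window inside $[t_0,t]$. We bound the rate in three cases.

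\textbf{Case 1} ($t'<t_I$): A contributing job belongs to a batch, and its base part does not finish before $t_I$. So it is counted in $h_c$ or $w_c$ for some $c\in\mathcal{B}$.

\textbf{Case 2} ($t_I<t'<t^*$): The tasks that enter $HC$ mode before $t^*$ contribute at most $R$. Any other contributing job is counted in $w_c$ for some $c\in\mathcal{B}$.

\textbf{Case 3} ($t'>t^*$): The rate is at most $V$ minus the sum of $o_c$ over those $c\in\mathcal{B}$ whose window contains $t'$.

Integrating over $t'$ gives the bound.
\end{IEEEproof}

To bound the terms $z_c$, we define for $\eta>0$ and $y,h\ge0$
\[
\Phi(y,h)=\frac{yh}{y+\eta(y+h)},\qquad \Phi(0,0)=0 .
\]
The value $\eta=0$ will occur only when every $h$ is zero, and then we put $\Phi=0$.

\begin{lemma}
\label{lem:phi}
$\Phi$ is nondecreasing in both arguments, and $\sum_c\Phi(y_c,h_c)\le\Phi(\sum_cy_c,\sum_ch_c)$. For $f,g\ge0$,
\[
\min\{yg,\ hf-\eta(y+h)g\}\le f\,\Phi(y,h).
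\]
\end{lemma}
\begin{IEEEproof}
The case $\eta=0$ is trivial. Otherwise $\Phi(y,h)$ is the minimum over real $\alpha$ of $\alpha^2y/\eta+(1-\alpha)^2h/(1+\eta)$, which gives the first two claims. In the last claim, the first expression is nondecreasing in $g$ and the second is nonincreasing. Where they meet, both equal $f\Phi(y,h)$.
\end{IEEEproof}

\subsection{Schedulability test}
\label{sec:test}

For $r\ge X+R$ and $W>0$, define
\begin{equation}
\label{eq:theta}
\Theta(r)=\max_{0\le h\le R}\ \frac{h}{W+h}\cdot\frac{X}{r-R+h}.
\end{equation}
For $W=0$ put $\Theta(r)=0$. The maximum is attained at $h=\min\{R,\sqrt{W(r-R)}\}$. In particular, $\Theta(r)=(R/V)(X/r)$ whenever $1/R\ge1/V+1/r$.

\begin{theorem}
\label{thm:two}
Let the $HC$ tasks of a component have overlap at most $N$. Suppose $X+R\le r\le s$ and
\begin{equation}
\label{eq:two}
X+V+(s-r)\,\Theta(r)\le s .
\end{equation}
If the bandwidth is always at least $r+N\lambda$, and is at least $s+N\lambda$ from $t_R$ on, then Batched EDF meets all deadlines.
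\end{theorem}
\begin{IEEEproof}
Suppose not, and use the notation of Section~\ref{sec:demand} with $t_I=0$. We have $W>0$, since otherwise the bandwidth is always at least $X+V$. Every $c\in\mathcal{B}$ is open at $t^*$ and has $a_c=0$. Put $\delta_1=r-X-R\ge0$, $\delta_2=s-X-V\ge0$ and $E=\sum_{c\in\mathcal{B}}z_c-N\lambda\ell$. The demand exceeds the supply, so Lemma~\ref{lem:demand} gives
\begin{equation}
\label{eq:miss}
\delta_1A+\delta_2B<E .
\end{equation}

\textbf{Step 1} (progress). Let $H=\sum_{c\in\mathcal{B}}h_c\le R$, and define $\eta\ge H/X$ by $1+\eta=(r-R+H)/X$. By Lemma~\ref{lem:open}(c), the tasks that execute overrun work before $t^*$ have weight at most $R-H$. So for $c\in\mathcal{B}$, Lemma~\ref{lem:open}(b) at time $t^*$ gives
\[
r(t^*-t_1)\le X(\pi-t_1)+(R-H)(t^*-t_1).
\]
Hence $\pi-t^*\ge\eta(t^*-t_1)\ge\eta g_c$, that is, $\pi-\rho_c\ge(1+\eta)g_c$.

\textbf{Step 2} (one batch). Let $\lambda_c$ be the weight of the head of $c$, and let $y_c=w_c+o_c-\lambda_c$. Then
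\[
z_c=(y_cg_c-o_cT_c)+\lambda_cg_c .
\]
By Step 1 and Lemma~\ref{lem:open}(a),
\[
(y_c+h_c+\lambda_c)(1+\eta)g_c\le(o_c+h_c+\lambda_c)T_c ,
\]
and therefore
\[
y_cg_c-o_cT_c\le h_cf_c-\eta(y_c+h_c)g_c+\lambda_cf_c .
\]
The left side is also at most $y_cg_c$. By Lemma~\ref{lem:phi},
\[
z_c\le\min\{y_cg_c,\ f_c\Phi(y_c,h_c)\}+\lambda T_c .
\]

\textbf{Step 3} (all batches). We have $g_c\le A$, $f_c\le B$ and $\sum_cT_c\le N\ell$. With $Y=\sum_cy_c$ this gives
\[
E\le\min\{AY,\ B\,\Phi(Y,H)\}.
\]
Since $E>0$, we get $B>0$ and so $t^*=t_R$. A task that enters $HC$ mode at $t_R$ does so through the head of a batch. Thus the tasks counted in $Y$ are still in $LC$ mode when the weight in $HC$ mode exceeds $R$. It follows that $Y\le W$.

Now $A\ge E/W$, so \eqref{eq:miss} gives $\delta_2B<(1-\delta_1/W)E$. Hence $\delta_1<W$ and $\delta_2<(1-\delta_1/W)\Phi(W,H)$. Put
\[
\theta=\frac{H}{(1+\eta)(W+H)}\le\Theta(r).
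\]
Then $\theta<1$ and $\Phi(W,H)=W\theta/(1-\theta)$. We conclude that
\[
\delta_2<(W-\delta_1+\delta_2)\theta=(s-r)\theta ,
\]
which contradicts \eqref{eq:two}.
\end{IEEEproof}

\subsection{Tightness of the test}
\label{sec:tight}

The maximum in \eqref{eq:theta} describes an adversary. It spends weight $R-h$ of the tolerance on tasks with very short periods, which take bandwidth away at once. The scheduler must then discover further overruns of weight $h$ among tasks with long periods.

\begin{lemma}
\label{lem:lower}
Let $1/P$ be an integer. Suppose a component with $TL=k$ contains $j\le k$ \emph{short} $HC$ tasks with period $P$ and $\sum(u_i+\Delta_i)=\mu$. Suppose it also contains $n>k-j$ \emph{long} $HC$ tasks with period $1$ and parameters $u,\Delta$. Let another component consist of an $LC$ task with period $P$ and utilization $U$. If some online scheduler is correct at speed $\sigma$, then
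\begin{equation}
\label{eq:lower}
\sigma\ge n(u+\Delta)+\mu+U\,\frac{(k-j+1)u-\sigma P}{\sigma-U-\mu}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The $LC$ task is protected when only the short tasks overrun, so $\sigma>U+\mu$. Release all tasks periodically from time $0$. Let the short and long jobs take their $HC$ WCETs, and let all other jobs take their $LC$ WCETs. Let $t\le1$ be the first instant at which $k-j+1$ long jobs have each received $u$ units.

Consider a second behavior, in which a long job overruns only if it received $u$ units strictly before $t$. At most $k$ tasks overrun in it, so the $LC$ task is protected. The two behaviors look the same before $t$. Hence in both, the scheduler completes all $LC$ jobs and all short jobs due by $t$, and
\[
\sigma t\ge(k-j+1)u+(U+\mu)(t-P).
\]
So $t-P$ is at least the fraction in \eqref{eq:lower}. In the first behavior, the work done by time $1$ is at least $n(u+\Delta)+\mu+U(t-P)$.
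\end{IEEEproof}

\begin{theorem}
\label{thm:flat}
Consider segregated systems with one $HC$ component, of parameters $X,V,R,\lambda$, and $LC$ tasks of total utilization $U$. Consider the test
\begin{equation}
\label{eq:test}
U+X+R\le1,\qquad X+V+U\cdot\Theta(1-U)\le1 .
\end{equation}
\begin{itemize}
\item[(a)] A system that passes has a correct online scheduler at speed $1+O(\lambda^{1/3})$, with an absolute constant. If its $HC$ tasks have overlap at most $N$, speed $1+N\lambda$ suffices.
\item[(b)] Suppose numbers $U,X>0$ and $0<R<V$ fail the test. Then there is $\sigma>1$ such that, for all large $k$, some system with these parameters, $TL=k$ and $\lambda=R/k$ has no correct online scheduler at speed $\sigma$. This holds even for synchronous periodic tasks with harmonic periods.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) Give the $LC$ tasks the share $U$ until the EMS, and apply Theorem~\ref{thm:two} with $r=1-U$ and $s=1$. Condition~\eqref{eq:two} is preserved when all utilizations and rates are scaled by one factor. So by Lemma~\ref{lem:round}, the speed $(1+1/m)^2(1+m(m+1)\lambda)$ suffices for arbitrary sporadic tasks. Take $m=\lceil\lambda^{-1/3}\rceil$.

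(b) If the first condition fails, every system with these parameters is overloaded at any speed below $U+X+R$. Otherwise let $h$ attain the maximum in $\Theta(1-U)$. Use Lemma~\ref{lem:lower} with $P=1/k$, $j=\lfloor(R-h)/\lambda\rfloor$ and $n=\lfloor V/\lambda\rfloor-j$, giving each of these tasks the weight $\lambda=R/k$. Any remaining weight goes to one more task of period $1$. Divide $X$ so that the long tasks have equal shares that total at least $(1-1/k)X$. For large $k$ we have $n>k-j$. As $k\to\infty$, the right side of \eqref{eq:lower} tends to
\[
X+V+U\,\frac{h}{W+h}\cdot\frac{X}{\sigma-U-R+h}.
\]
This exceeds $\sigma$ at $\sigma=1$, and by continuity also at some $\sigma>1$.
\end{IEEEproof}

Thus \eqref{eq:test} is asymptotically exact as a utilization test. A particular system that fails it may still be schedulable if its periods or WCET ratios are favorable.

\section{Interfaces for a Hierarchical Scheduling Framework}
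\label{sec:hier}

We now turn to systems with many components. We first show how components are combined, and then generate interfaces for components without and with $LC$ tasks.

\subsection{Execution strategy}

\begin{definition}
Rates $r_0\le r\le s$ are \emph{safe} for an $HC$ component if some online scheduler meets all its $HC$ deadlines whenever the bandwidth is at least $r_0$ throughout, at least $r$ from its IMS on, and at least $s$ from its EMS on. The corresponding \emph{interface} is $(I^L,I^H)=(\max\{r_0+U,r\},\ s)$.
\end{definition}

A component with only $LC$ tasks has the interface $(U,0)$. The interface of a group of components is the sum of their interfaces, and groups may be nested to any depth. This is a fluid counterpart of the periodic interface in~\cite{GEPS15}.

\begin{lemma}
\label{lem:compose}
A system has a correct online scheduler at speed $\max\{\sum_{\mathbb{C}}I^L,\sum_{\mathbb{C}}I^H\}$.
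\end{lemma}
\begin{IEEEproof}
Until the first EMS in the system, give each component the share $I^L$. Before its IMS, the component passes $U$ to its $LC$ tasks and at least $r_0$ to its $HC$ tasks. After its IMS, its $HC$ tasks get $I^L\ge r$. At the first EMS, drop all $LC$ tasks and give each component $I^H$. For an $HC$ component this is $s$, the largest of its three rates.
\end{IEEEproof}

\subsection{Interface generation without $LC$ tasks}

\begin{theorem}
\label{thm:seg}
Let the $HC$ tasks of a component have overlap at most $N$, and let $\delta=\frac{2}{25}(X+V)$. Then the rates
\[
r_0=r=X+R+\delta+N\lambda,\quad s=X+V+\delta+N\lambda
\]
are safe under Batched EDF.
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:two}, it suffices to show $W\,\Theta(X+R+\delta)\le\delta$. Let $W>0$, fix $h\in[0,R]$, and put $Z=W+h\le V$ and $\beta=h/Z$. We need
\[
XZ\beta(1-\beta)\le\delta(X+\delta+\beta Z).
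\]
The right side increases with $\delta$, so we may lower $\delta$ to $\frac2{25}(X+Z)$. By homogeneity we may take $X+Z=1$ and $\delta=2/25$. The claim becomes
\[
XZ\beta^2-Z(X-\delta)\beta+\delta(X+\delta)\ge0 .
\]
This is clear if $X\le\delta$. Otherwise the discriminant is
\begin{align*}
&Z\bigl((1-X)(X-\delta)^2-4\delta X(X+\delta)\bigr)\\
&\qquad=-Z\left(X-\tfrac25\right)^2\left(X-\tfrac1{25}\right)\le0,
\end{align*}
so the claim holds again.
\end{IEEEproof}

\subsection{Interface generation with $LC$ tasks}

A component with $LC$ tasks can lend them the reserve $R$ until its IMS. Overrun work that arrives before the IMS then has no bandwidth reserved for it, and it can later delay other batches. The next theorem shows that a margin of one eighth covers both effects.

\begin{theorem}
\label{thm:mixed}
Let the $HC$ tasks of a component have overlap at most $N$, and let $\delta=(X+V)/8$. Then the rates
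\[
r_0=X+\delta+2N\lambda,\quad r=r_0+R,\quad s=r_0+V
\]
are safe under Batched EDF.
\end{theorem}
\begin{IEEEproof}
Suppose a deadline is missed. Use the notation of Section~\ref{sec:demand}, with $t_I$ the earlier of $t$ and the IMS. By Lemma~\ref{lem:demand},
\begin{equation}
\label{eq:miss3}
\delta A+\delta B+2N\lambda\ell<\sum_{c\in\mathcal{B}}z_c .
\end{equation}
Put $\kappa=(X+\delta)/X$. Since $\delta(X+\delta)-XV/4=(\delta-X/2)^2$, we have
\begin{equation}
\label{eq:kappa}
V/(4\kappa)\le\delta .
\end{equation}

\textbf{Step 1} (progress until $t_I$). Let $c$ be any batch open at $t_I$. No overrun work executes before $t_I$, so Lemma~\ref{lem:open}(b) gives $\pi-t_1\ge\kappa(t_I-t_1)$. Hence $\pi-\rho_c\ge\kappa a_c$. The jobs ahead of the head did not overrun, so Lemma~\ref{lem:open}(a) gives
\begin{equation}
\label{eq:first}
\kappa V_ca_c\le(o_c+\lambda)T_c .
\end{equation}
This also holds for the other batches of $\mathcal{B}$, which have $a_c=0$. It implies
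\begin{equation}
\label{eq:debt}
h_ca_c\le\frac{h_co_cT_c}{\kappa V_c}+\lambda T_c\le\frac{V_cT_c}{4\kappa}+\lambda T_c .
\end{equation}

\textbf{Step 2} (progress until $t^*$). Let $\mathcal{O}$ be the set of batches in $\mathcal{B}$ that are open at $t^*$. Put $y_c=w_c+o_c$, and let $Y$ and $H$ be the sums of $y_c$ and $h_c$ over $\mathcal{O}$. Put
\[
X'=X+V-Y-H,\qquad \eta=H/X' .
\]
Fix $c\in\mathcal{O}$, take $\pi,t_1,Q$ from Lemma~\ref{lem:open} at time $t^*$, and let $t_2=\max\{t_1,t_I\}$. By Lemma~\ref{lem:open}(c), the tasks contributing to $Q$ have no job in a batch of $\mathcal{O}$. So their weight is at most $R-H$, and also at most $V-Y-H$. The part of $Q$ that arrives after $t_2$ is thus at most $(R-H)(t^*-t_2)$.

Let $K$ be the rest of $Q$, which arrives in $[t_1,t_I)$. Its deadlines are at most $\pi$, so $K\le(V-Y-H)(\pi-t_1)$. Moreover, each job contributing to $K$ is counted in $h_{c'}$ for a batch $c'$ open at $t_I$. The window of $c'$ lies inside $[t_1,\pi]$, because $t_1$ is $\pi$-clear. Summing \eqref{eq:debt} over these batches and using \eqref{eq:kappa} gives $K\le(\delta+N\lambda)(\pi-t_1)$.

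Let $\beta=\min\{V-Y-H,\ \delta+N\lambda\}$, so that $K\le\beta(\pi-t_1)$. The supply in $[t_1,t^*]$ is at least $(X+\beta)(t^*-t_1)+R(t^*-t_2)$. Lemma~\ref{lem:open}(b) now gives
\[
(X+\beta)(\pi-t^*)\ge H(t^*-t_2)\ge H(g_c-a_c).
\]
Since $X+\beta\le X'$, we get $\pi-t^*\ge\eta(g_c-a_c)$. By Lemma~\ref{lem:open}(a),
\begin{equation}
\label{eq:second}
V_c\bigl(g_c+\eta(g_c-a_c)\bigr)\le(o_c+h_c+\lambda)T_c .
\end{equation}

\textbf{Step 3} (one batch). If $c\in\mathcal{B}\setminus\mathcal{O}$, then $w_c=0$. The first inequality of \eqref{eq:debt}, with $T_c=g_c+f_c$, gives
\begin{equation}
\label{eq:closed}
z_c\le\frac{h_co_cg_c}{\kappa V_c}+\lambda T_c\le\frac{V_cg_c}{4\kappa}+\lambda T_c .
\end{equation}
For $c\in\mathcal{O}$ we claim that
\begin{equation}
\label{eq:opened}
z_c\le f_c\Phi(y_c,h_c)+\frac{V_cg_c}{4\kappa}+\lambda T_c .
\end{equation}
We drop the index $c$, except in $V_c=y+h$. Put $M=(o+\lambda)T$, $p=y+\eta V_c>0$ and $g_0=hf/p$, so that $yg_0=f\Phi(y,h)$. Inequality~\eqref{eq:first} says $V_ca\le M/\kappa$. Inequality~\eqref{eq:second} says $p(g-g_0)\le M+\eta V_ca$. Together they give $p(g-g_0)\le(1+\eta/\kappa)M$. As $p\ge(1+\eta/\kappa)y$, it follows that $M\ge y[g-g_0]_0$. Therefore
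\begin{align*}
z-\lambda T&=ha+yg-M\le yg-\Bigl(1-\frac{h}{\kappa V_c}\Bigr)M\\
&\le yg_0+\frac{hy}{\kappa V_c}\,[g-g_0]_0 .
\end{align*}
Since $hy\le V_c^2/4$, this proves \eqref{eq:opened}.

\textbf{Step 4} (all batches). The windows of a task are disjoint, so $\sum_{c\in\mathcal{B}}V_cg_c\le VA$. Each window in $\mathcal{B}$ contains $t_I$ or $t^*$, so $\sum_{c\in\mathcal{B}}T_c\le2N\ell$. By \eqref{eq:kappa}, \eqref{eq:closed}, \eqref{eq:opened} and Lemma~\ref{lem:phi},
\[
\sum_{c\in\mathcal{B}}z_c\le\delta A+B\,\Phi(Y,H)+2N\lambda\ell .
\]
It remains to show $\Phi(Y,H)\le\delta$. This is trivial if $YH=0$. Otherwise let $Z=Y+H$. The Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\begin{align*}
\frac1{\Phi(Y,H)}&=\frac1H+\frac{Z}{X'Y}\ge\frac{(1+\sqrt{Z/X'})^2}{Z}\\
&\ge\frac4{\sqrt{ZX'}}\ge\frac8{Z+X'}=\frac1\delta .
\end{align*}
This contradicts \eqref{eq:miss3}.
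\end{IEEEproof}

\section{Evaluation}
\label{sec:eval}

Our evaluation is analytical. We first compare the interfaces with all online schedulers, and then give a numerical example.

\subsection{Optimal Speedup Factors}

\begin{theorem}
\label{thm:speedup}
Consider dual-criticality implicit-deadline sporadic systems on one processor, with any number of components.
\begin{itemize}
\item[(a)] For segregated systems in which every $HC$ component has $TL\ge k\ge1$, the optimal speedup factor is at least $27/25$ and at most $27/25+O(k^{-1/3})$.
\item[(b)] For systems of granularity at most $\gamma\in(0,1]$, with arbitrary tolerance limits, it is at least $9/8$ and at most $9/8+O(\gamma^{1/3})$.
\end{itemize}
The hidden constants are absolute. If the $HC$ tasks of each component are synchronous periodic with harmonic periods, the same lower bounds hold, and the upper bounds become $27/25+2/k$ and $9/8+4\gamma$.
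\end{theorem}
\begin{IEEEproof}
\textbf{Upper bound in (b).} Apply Lemma~\ref{lem:round} with $m=\lceil\gamma^{-1/3}\rceil$, and then Theorem~\ref{thm:mixed}. The factor $q^2$ and the term $2N\lambda$ together add $O(1/m+m^2\gamma)(X+V)$ to each rate. So with $\epsilon=1/8+O(\gamma^{1/3})$, every component has an interface with
\begin{align*}
I^L&\le X+\max\{U,R\}+\epsilon(X+V),\\
I^H&\le(1+\epsilon)(X+V).
\end{align*}
By \eqref{eq:feas} and Lemma~\ref{lem:compose}, speed $1+\epsilon$ suffices. In the harmonic case we skip the rounding and use $N=2$.

\textbf{Upper bound in (a).} If an $HC$ component has at most $TL$ tasks, then $R=V$, and plain EDF at the constant rate $X+V$ is safe. Otherwise let $\lambda'\le V/k$ be its $TL$-th largest weight. Raise $C_i^L$ for each heavier task until its weight is $\lambda'$. This leaves $X+V$ and $X+R$ unchanged. It can only postpone mode switches, so rates that are safe for the modified component are safe for the original one. The modified component has granularity at most $1/k$. Now argue as in (b), using Theorem~\ref{thm:seg}.

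\textbf{Lower bound in (a).} Use Lemma~\ref{lem:lower} with $j=0$ and
\[
n=\left\lceil\frac{5k}2\right\rceil,\quad u=\frac2{5n},\quad \Delta=\frac3{5n},\quad U=\frac9{25}.
\]
Then $X=2/5$, $V=3/5$ and $R\le6/25$, so the system is feasible. At $\sigma=27/25$, inequality \eqref{eq:lower} reads $(k+1)u-\sigma P\le4/25$. Since $(k+1)u>4/25$, it fails for small $P$.

\textbf{Lower bound in (b).} Choose an integer $k\ge3/(8\gamma)$. One component has $TL=k$ and $2k$ $HC$ tasks with period $1$, $u_i=1/(8k)$ and $\Delta_i=3/(8k)$. It also has an \emph{inner} $LC$ task. A second component consists of an \emph{outer} $LC$ task. Both $LC$ tasks have utilization $3/8$ and period $P=1/(10k)$. Here $X=1/4$, $V=3/4$ and $R=3/8$, so the system is feasible and has granularity at most $\gamma$.

Suppose an online scheduler is correct at speed $9/8$. Release all tasks periodically from time $0$, with every job taking its $LC$ WCET. Let $t\le1$ be the first instant at which $k+1$ $HC$ jobs have finished. Both $LC$ tasks are protected, so
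\[
\tfrac98\,t\ge\tfrac{k+1}{8k}+\tfrac34(t-P).
\]
By the choice of $P$, this gives $\frac38(t-P)>\frac18$.

At least $k$ of the first $HC$ jobs do not finish strictly before $t$. Change the behavior so that exactly $k$ of these take their $HC$ WCETs. The schedule before $t$ is unchanged, so the inner task still receives more than $1/8$ units. The outer task is still protected and needs $3/8$ units by time $1$. The $HC$ tasks need $5/8$ units by then. The total exceeds $9/8$, a contradiction.
\end{IEEEproof}

The granularity condition in (b) cannot be replaced by a condition on tolerance limits. The $4/3$ lower bound of~\cite{BBA12} uses one $HC$ task and one $LC$ task. If these share a component, that bound applies whatever its limit is.

\subsection{Choosing a Tolerance Limit}

Consider a unit-speed processor and a component of $100$ synchronous periodic $HC$ tasks with harmonic periods, $u_i=0.003$ and $\Delta_i=0.006$. Let the $LC$ tasks outside it have $U=0.45$. The EDF-VD test rejects this system even for $TL=0$, because $0.9+0.45\cdot0.3/0.55>1$.

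Take $TL=35$, so that $R=0.21$. Since $N\lambda=0.012$, we apply Theorem~\ref{thm:two} with $r=0.538$ and $s=0.988$. The left side of \eqref{eq:two} is
\[
0.9+0.45\cdot0.35\cdot\frac{0.3}{0.538}<0.988 .
\]
So Batched EDF tolerates $35$ overrunning tasks in every such system. By Lemma~\ref{lem:lower} with $j=0$ and $P=1/2000$, there is such a system in which no online scheduler tolerates $40$.

\section{Conclusions}
\label{sec:concl}

We determined the limiting cost of tolerance-based isolation for dual-criticality implicit-deadline tasks on one processor. Relative to a clairvoyant scheduler, it is $8\%$ for segregated components with large limits, and $12.5\%$ for components of small granularity that may mix criticalities. Both values are attained with additive interfaces. For one segregated $HC$ component with small overruns, the test \eqref{eq:test} gives the whole limiting trade-off between tolerance and utilization.

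We have not determined the optimal speedup factor for any fixed positive limit. Our error term for general sporadic tasks decays slowly, and we do not know whether its exponent $1/3$ is necessary. The constrained deadlines allowed in~\cite{GEPS15} are also outside our analysis.

\appendix

\subsection{Proof of Lemma~\ref{lem:round}}

Let $T_i'$ be the largest integer power of $q$ with $qT_i'\le T_i$, so that $T_i<q^2T_i'$. When $\tau_i$ releases a job at $\rho$, its substitute releases a job at the first multiple $\rho'\ge\rho$ of $T_i'/m$. The window $(\rho',\rho'+T_i']$ lies inside the original window, because $T_i'/m+T_i'\le T_i$. In particular, the substitute is a sporadic task with period $T_i'$.

Give it the WCETs $q^2u_iT_i'\ge C_i^L$ and $q^2(u_i+\Delta_i)T_i'\ge C_i^H$, and let each of its jobs execute the corresponding original job. The original job then finishes no later than its substitute. The substitute enters $HC$ mode only if an original job is unfinished after at least $C_i^L$ units.

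For each period $T'$, at most $m$ distinct windows contain a given instant. The powers of $q$ that are at most $\ell$ sum to at most $\ell q/(q-1)=(m+1)\ell$. So the overlap is at most $m(m+1)$.

\subsection{Removing Fluid Sharing}

Choose a small quantum $\epsilon>0$. Postpone every release to the next multiple of $\epsilon$, and shorten every period by $\epsilon$. This is offset by a speed factor $T_{\min}/(T_{\min}-\epsilon)$, where $T_{\min}$ is the smallest period.

Call an instant an \emph{event} if it is a multiple of $\epsilon$, a release, a deadline, or an instant at which a job reaches one of its budgets or catches up with its pacing limit. Since jobs are padded to their budgets, the time of the next event is always known. Between consecutive events all rates are constant, so the same amounts of work can be given to the jobs one at a time. The resulting preemptive schedule agrees with the fluid one at every event. Letting $\epsilon\to0$ shows that the bounds of Theorem~\ref{thm:speedup} also hold without fluid sharing.

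\end{document}
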